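# Short proofs for perceptron place cells with grid-like inputs: capacity and two-module repertoire

Claude

*Autonomous unpublished manuscript*

**Abstract** Over how large a region can a place cell put its fields wherever it likes? For a perceptron driven by one-hot grid modules with integer periods, Yim, Sadun, Fiete and Taillefumier showed that this *capacity* is the rank of the grid code, an alternating sum of powers of greatest common divisors. We give a short proof for any number of modules in any spatial dimension. It consists of sliding one function across the lattice and taking the trace of one projection. For real periods with pairwise irrational ratios, we deduce that the rescaled capacity in dimension $d$ tends to the sum of the $d$th powers of the periods as the resolution is refined. We also recover the poly-Bernoulli formula for the *repertoire* of a cell with two input modules, when all pairs of phases occur, from three linear relations between generating functions.

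## Introduction

Grid cells fire periodically in space (*Hafting et al., 2005*), and a few modules with different periods can label a very large number of positions (*Fiete et al., 2008*). A place cell that thresholds a weighted sum of these inputs cannot treat all those positions independently. *Yim et al., 2021* made this restriction precise. Their main theorem gives the size of the largest connected region on which every arrangement of fields is realizable. A companion result counts the arrangements available with two modules.

Both results have close relatives. In one dimension, the capacity formula also gives a number of consecutive values that suffices to determine a sum of periodic sequences (*Fine and Wilf, 1965*; *Cautis et al., 2003*; *Sun, 2004*; *Sun, 2005*). The shortest proof we know of that fact expands the sequences in roots of unity and inverts a Vandermonde matrix (*Sun, 2004*). It does not supply a connected region in higher dimensions. For this, Yim et al. use a separate construction in the plane and sketch its extension beyond. The two-module count is also that of lonesum matrices and of acyclic orientations of a complete bipartite graph, for which bijective proofs are known (*Brewbaker, 2008*; *Cameron et al., 2014*; *Bényi and Hajnal, 2015*).

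Below, we work with the cell's summed input as a function of position, in place of the geometry of the input patterns. One argument then gives the capacity in all dimensions. It needs no Fourier basis, no determinant and no form of Cover's counting theorem. The two-module count needs no Young diagrams and no correspondence with set partitions.

The theorems are those of Yim et al.; our contribution is the proofs. These are given in full in Appendices 1 and 2 and rely on no result from that paper.

## Modeling framework

### Place cells as thresholded sums of periodic functions

Positions are points $x\in\mathbb Z^d$. There are $M\ge1$ modules with positive integer periods $\lambda_1,\dots,\lambda_M$. Module $m$ has one cell for each phase $i\in(\mathbb Z/\lambda_m\mathbb Z)^d$. That cell has activity 1 when $x\equiv i \pmod{\lambda_m}$ and activity 0 otherwise. A place cell with real weights $w_{m,i}$ and threshold $\theta$ has a field at $x$ when

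$$f(x)=\sum_{m=1}^M w_{m,\,x\bmod\lambda_m}-\theta>0. \tag{1}$$

An arrangement of fields is *realizable* if some weights and threshold produce it. A set $U$ of positions is *shattered* if every arrangement on $U$ is realizable.

Two positions are neighbors if they differ by a *step*, taken from a fixed symmetric generating set of $\mathbb Z^d$. On the line the steps are $\pm1$. In the plane they can be the four steps of the square lattice or the six of the hexagonal lattice. The *contiguous-separating capacity* $l^*$ is the largest size of a connected shattered set.

## Results

### The space of summed inputs

Let $V_n$ be the space of real functions on $\mathbb Z^d$ with period $n$ in each coordinate, so that $\dim V_n=n^d$. The weights from module $m$ specify an arbitrary element of $V_{\lambda_m}$, and the threshold is a constant, which lies in $V_{\lambda_1}$. The functions $f$ in (1) therefore make up exactly the space

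$$V=V_{\lambda_1}+\dots+V_{\lambda_M}. \tag{2}$$

This space contains the constants and is invariant under translation. It is spanned by the tuning curves of the grid cells, which are the rows of the grid-cell activity matrix. The rank of that matrix is thus $R=\dim V$.

### The repertoire with two modules

Take two modules of $a$ and $b$ cells, and suppose that all $ab$ pairs of phases occur. By the Chinese remainder theorem, this holds over the full range of a grid code with coprime periods, with $a=\lambda_1^d$ and $b=\lambda_2^d$. It also holds for any periods if all relative phase shifts between the modules are included. The number of realizable arrangements is then

$$\mathcal N_{a,b}=\sum_{k=0}^{\min(a,b)}(k!)^2\,S(a+1,k+1)\,S(b+1,k+1)=B_b^{(-a)}, \tag{3}$$

where $S(n,k)$ is a Stirling number of the second kind and $B_b^{(-a)}$ is a poly-Bernoulli number. This is Proposition 8 of Yim et al. Appendix 1 derives both equalities from the fact that a realizable arrangement, drawn as a matrix, has either an empty row or a full column, and never both.

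### Capacity equals rank in every dimension

For a nonempty set $A$ of modules, write $g_A=\gcd(\lambda_m:m\in A)$. The main theorem, comprising Propositions 9–11 of Yim et al., states that for all $d$, all $M$ and all positive integer periods,

$$l^*=R=\sum_{\emptyset\ne A\subseteq\{1,\dots,M\}}(-1)^{|A|-1}\,g_A^{\,d}. \tag{4}$$

No set of more than $R$ positions is shattered, whether or not it is connected. On the line, every interval of $R$ positions is shattered. For pairwise coprime periods, (4) reduces to $\sum_m\lambda_m^d-M+1$. For example, periods $\{3,4\}$ give capacity 6 on the line, and periods $\{2,3\}$ give capacity 12 in the plane.

Each equality in (4) rests on one observation (Appendix 2). First, on a region with fewer than $R$ positions, some nonzero summed input vanishes identically. Sliding this input up to the region gives control of one more neighboring position. Second, the operators that average over each module's period combine into a projection onto $V$, whose trace is the alternating sum.

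### Capacity at fine resolution

Positive real periods $\lambda_m$ are discretized at resolution $q$ by using the integer periods $\lfloor q\lambda_m\rfloor$. Let $l_q^*$ be the resulting capacity. If $\lambda_i/\lambda_j$ is irrational for all $i\ne j$, then

$$\lim_{q\to\infty}\frac{l_q^*}{q^d}=\sum_{m=1}^M\lambda_m^d. \tag{5}$$

The condition fails only on a set of measure zero, so (5) includes the probability-one statement of Yim et al. Some condition is needed: for periods $\{1,2\}$, the limit is $2^d$ and not $1+2^d$.

## Discussion

### Summary of the simplifications

The original capacity proof applies Cover's theorem, diagonalizes a shift operator over $\mathbb C$, and counts eigenvectors through the subgroups of a cyclic group. It then repeats the analysis for two commuting shifts, builds a planar region from a nested sequence of subspaces, and outlines a tensor version for $d>2$. Propositions 2 and 3 below replace all of this, and the dimension enters only through $\dim V_n=n^d$. They also avoid the roots of unity and the Vandermonde matrix of the shorter one-dimensional route (*Sun, 2004*). For the limit (5), a deterministic argument replaces the appeal to the distribution of greatest common divisors of random integers.

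The original count passes through Young diagrams, their multiplicities, frontier paths and an inclusion-exclusion computation. Proposition 1 needs none of these. Its advantage over the bijective proof of *Cameron et al., 2014*, which is already short, is smaller. That proof gives the Stirling sum and then quotes its equality with the poly-Bernoulli number, whereas here both expressions come from one generating function.

We do not revisit the counts of arrangements with few fields, the asymptotics of (3), or the numerical results of Yim et al. on robustness and volatility.

### Related arguments

The upper bound in Proposition 2 is the classical one (*Cover, 1965*; *Dudley, 1978*), reproved here. The sliding argument is a dual form of growing a basis of monomials "connected to 1" (*Mourrain, 1999*). A connected region could also be obtained from the standard monomials of a set of roots of unity (*Möller and Buchberger, 1982*), at the cost of a Fourier transform and a term order. Computing dimensions from commuting averaging operators is familiar in the analysis of variance (*Tjur, 1984*).

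The alternative between an empty row and a full column is the bipartite form of the fact that a threshold graph has an isolated or a dominating vertex (*Chvátal and Hammer, 1977*). Labeled threshold graphs and their bipartite analogues were enumerated by *Beissinger and Peled, 1987* and *Peled and Sun, 1995*. The reciprocal in (6) can also be viewed as an instance of the inversion formula of *Cartier and Foata, 1969*. The generating function itself and its expansions are due to *Kaneko, 1997* and *Arakawa and Kaneko, 1999*. We claim none of these devices as new.

## Appendix 1

### Counting arrangements for two modules

This Appendix proves (3). We first find the generating function of the repertoire and then expand it in two ways.

Put $u_i=w_{1,i}$ and $v_j=\theta-w_{2,j}$. By (1), a realizable arrangement is an $a\times b$ matrix of zeros and ones whose $(i,j)$ entry is 1 exactly when $u_i>v_j$, for some reals $u_i,v_j$. We allow $a=0$ or $b=0$, in which case there is one matrix. A row is *empty* if it contains no 1, and a column is *full* if it contains no 0. The poly-Bernoulli numbers of negative index are defined by

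$$\sum_{b\ge0}B_b^{(-a)}\frac{t^b}{b!}=\sum_{n\ge1}n^a(1-e^{-t})^{n-1}.$$

All series are formal.

**Proposition 1**

*The numbers of realizable $a\times b$ matrices satisfy*

$$F:=\sum_{a,b\ge0}\mathcal N_{a,b}\frac{s^a}{a!}\frac{t^b}{b!}=\frac1{e^{-s}+e^{-t}-1}, \tag{6}$$

*and are given by (3).*

*Proof.* Let $F_r$ and $F_c$ be the corresponding series for the realizable matrices with no empty row and with no full column, respectively.

(i) Deleting an empty row preserves realizability, and so does inserting one (take its $u_i$ low enough). A realizable matrix thus consists of an arbitrary set of empty rows, together with a realizable matrix on the other rows that has no empty row. Hence $F=e^sF_r$. The same argument for full columns (take $v_j$ low enough) gives $F=e^tF_c$.

(ii) When $a+b>0$, consider the least of the numbers $u_i,v_j$. If it is attained by some $u_i$, then row $i$ is empty. Otherwise some $v_j$ lies strictly below every $u_i$, and column $j$ is full. An empty row and a full column cannot coexist, since they would disagree where they cross. So each realizable matrix is counted by exactly one of $F_r$ and $F_c$, except the $0\times0$ matrix, which is counted by both. Hence $F_r+F_c=F+1$.

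Together, (i) and (ii) give $(e^{-s}+e^{-t})F=F+1$, which is (6). Two geometric series now give

$$F=\frac{e^{s+t}}{1-(e^s-1)(e^t-1)}=\sum_{k\ge0}e^s(e^s-1)^k\,e^t(e^t-1)^k,$$

$$F=\frac{e^s}{1-e^s(1-e^{-t})}=\sum_{n\ge1}e^{ns}(1-e^{-t})^{n-1}.$$

Differentiating the standard series $(e^s-1)^{k+1}/(k+1)!=\sum_nS(n,k+1)s^n/n!$ shows that the coefficient of $s^a/a!$ in $e^s(e^s-1)^k$ is $k!\,S(a+1,k+1)$. The first line therefore yields the Stirling sum in (3). In the second line, the coefficient of $s^a/a!$ is the series that defines $B_b^{(-a)}$. ∎

## Appendix 2

### Capacity of the grid code

This Appendix proves (4) and (5). We first identify the capacity with $R=\dim V$, then compute $R$, and finally pass to real periods.

#### Growing a shattered region

**Proposition 2**

*No set of more than $R$ positions is shattered, and some connected set of $R$ positions is shattered. Thus $l^*=R$.*

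*Proof.* (i) Let $U$ be finite with $|U|>R$. The restrictions of $V$ to $U$ form a proper subspace of $\mathbb R^U$. So there are reals $\alpha_x$, at least one of them positive, with $\sum_{x\in U}\alpha_xf(x)=0$ for all $f\in V$. If the fields of $f$ in $U$ were exactly the positions with $\alpha_x>0$, every term of this sum would be non-negative and one would be positive. That arrangement is therefore not realizable.

(ii) A single position is shattered, by the constants $\pm1$. It remains to show that a nonempty connected shattered set $U$ with $|U|<R$ can be enlarged by a neighbor.

Since $|U|<\dim V$, some nonzero function in $V$ vanishes on $U$. Translate it one step at a time, along a path that brings one of its nonzero values into $U$. Let $h\in V$ be the last translate before the first one that fails to vanish on $U$. Then $h$ vanishes on $U$, but $h(y)\ne0$ at some neighbor $y$ of $U$. Adding a multiple of $h$ to any $f\in V$ sets $f(y)$ to any desired value and changes nothing on $U$. Hence $U\cup\{y\}$ is shattered, and it is connected. ∎

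On the line, connected sets are intervals. Because $V$ is invariant under translation, every interval of $R$ positions is shattered.

#### The rank as a trace

**Proposition 3**

*For all positive integer periods and all $d\ge1$,*

$$R=\sum_{A\ne\emptyset}(-1)^{|A|-1}g_A^{\,d}.$$

*Proof.* Let $L=\operatorname{lcm}(\lambda_1,\dots,\lambda_M)$ and $G=(\mathbb Z/L\mathbb Z)^d$. For $n$ dividing $L$, regard $V_n$ as a subspace of $\mathbb R^G$, and set

$$(P_nf)(x)=\frac1{|G|}\sum_{z\in G}f(x+nz).$$

This operator is a projection onto $V_n$, so its trace is $n^d$. By Bézout's identity, $(z,z')\mapsto nz+n'z'$ is a homomorphism from $G\times G$ onto $\gcd(n,n')G$, and so takes each value equally often. Hence $P_nP_{n'}=P_{\gcd(n,n')}$. In particular the operators commute, and expanding a product gives

$$I-\prod_{m=1}^M(I-P_{\lambda_m})=\sum_{A\ne\emptyset}(-1)^{|A|-1}P_{g_A}. \tag{7}$$

The left side fixes each $V_{\lambda_m}$ pointwise, because the factor $I-P_{\lambda_m}$ annihilates that space. The right side maps into $V$, because $V_{g_A}\subseteq V_{\lambda_m}$ for $m\in A$. So (7) is a projection onto $V$, and its trace is $R$. The trace of the right side is the stated sum. ∎

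Propositions 2 and 3 together prove (4).

#### Real-valued periods

**Proposition 4**

*If $\lambda_1,\dots,\lambda_M$ are positive reals with pairwise irrational ratios, then (5) holds.*

*Proof.* Apply (4) to $n_m=\lfloor q\lambda_m\rfloor$, for $q$ large. After division by $q^d$, the terms with $|A|=1$ tend to $\sum_m\lambda_m^d$. Every other term is at most $\gcd(n_i,n_j)^d$ in absolute value, for some $i\ne j$. It therefore suffices to show that $\gcd(n_i,n_j)/q\to0$.

Suppose instead that $\gcd(n_i,n_j)\ge\varepsilon q$ for some $\varepsilon>0$ and infinitely many $q$. For these $q$, the fraction $n_i/n_j$ in lowest terms has numerator at most $\lambda_i/\varepsilon$ and denominator at most $\lambda_j/\varepsilon$, so it takes finitely many values. Its limit $\lambda_i/\lambda_j$ must be one of them, and is therefore rational, a contradiction. ∎
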